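\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Wave screening in deep dendritic trees with deterministic
transmission: the limits of the excitable-wave approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study a Poisson-driven Cayley tree of excitable elements, with
branching number $k$ and $G$ generations. Spikes last one time step and
are transmitted without failure in both directions, while recovery occurs
with probability $p_\gamma$ per step. We assume $k(1-p_\gamma)^2\le1$,
which includes the values $k=2$, $p_\gamma=1/2$ of Gollo \textit{et al.}
[Phys. Rev. E {\bf 85}, 011911 (2012)]. For stimuli $h=k^{-\alpha G}$ with
$0<\alpha<1$, we prove that as $G\to\infty$ the apical site fires almost
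periodically, at a rate asymptotic to $\ln k/[2\ln(1/h)]$. We also prove
that the dynamic range is $o(G)$. For $k=2$ and $p_\gamma=1/2$ the
excitable-wave mean-field approximation predicts instead about 3~dB per
generation, so it overestimates both the response and the dynamic range by
unbounded factors.
\end{abstract}

\maketitle

\section{Introduction}

A spike generated in an active dendrite can travel along the arbor, split
at branching points and annihilate with other spikes. Under distributed
random input, the output of a neuron is therefore a collective property of
many interacting waves. Gollo, Kinouchi and Copelli~\cite{Gollo09} reduced
this picture to a three-state cellular automaton on a Cayley tree. Their
simulations showed a dynamic range that increases with the number $G$ of
generations, and they proposed this enhancement as a function of large
active arbors.

The analytical description of the model is the excitable-wave (EW)
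mean-field approximation of Ref.~\cite{Gollo12}, later extended to spikes
of random duration~\cite{Gollo13}. It follows the simulated response
closely for transmission probabilities up to about $0.8$. Nearer to
deterministic transmission it misses a depression of the response at
intermediate stimuli, the screening resonance, which Ref.~\cite{Gollo09}
attributes to backpropagating spikes. Even so, it reproduces the overall
behavior of the dynamic range at the simulated sizes.

On $d$-dimensional lattices the deterministic regime is understood through
scaling arguments, which give a response proportional to $h^{1/(1+d)}$ for
weak stimulus $h$~\cite{Ohta05,Ribeiro08}. Reference~\cite{Gollo12} poses
the corresponding question on the Cayley tree as an open problem. The
closest rigorous results we know of concern other models. Gravner, Lyu and
Sivakoff~\cite{GLS} obtained firing rates on infinite trees for the
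undriven automaton with a fixed refractory period. In their setting
neighbors fire equally often, up to a bounded difference. Random recovery
destroys this property, because a site that is still refractory misses a
wave. Graf~\cite{Graf} studied forest fires on trees with an ignition rate
exponentially small in the depth, the scaling adopted here, up to shortly
after the first large fires.

Here we find the stationary response in this scaling, for deterministic
transmission and recovery that is not too slow. Section~\ref{model}
describes the model. Section~\ref{results} presents the response law and
shows that the agreement of the EW approximation with the dynamic range
does not survive in deep trees. Section~\ref{conclusions} discusses the
scope of the results. The main estimate is proved in the Appendices, by
counting explanations of an event traced backward in time, an idea that
goes back to Toom~\cite{Toom}.

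\section{Modeling a tree with deterministic transmission}
\label{model}

The apical site, at generation $g=0$, has $k+1$ daughters, and every other
site with $g<G$ has $k\ge2$. The number $N$ of sites lies between $k^G$
and $3k^G$. We picture the apical site at the top and call $n(u)=G-g$ the
\emph{level} of a site $u$.

A quiescent site becomes active if a neighbor is active or if it is
stimulated, which happens with probability $p_h=1-e^{-h}$ per step. It
turns refractory one step later, and then recovers with probability
$p_\gamma$ per step. This is the model of Ref.~\cite{Gollo12} with
$p_\lambda=\beta=p_\delta=1$ and uniform stimulus. Throughout, $k$ and
$p_\gamma$ are fixed and satisfy
\begin{equation}
\label{condition}
k(1-p_\gamma)^2\le1 .
\end{equation}

We generate the dynamics from independent \emph{marks} attached to the
points $(u,t)$, $t\in\mathbb Z$. Each point carries a stimulus with
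probability $p_h$, and a \emph{dead time} $R_{u,t}$ with
$\Pr(R>i)=(1-p_\gamma)^{i-2}$ for integers $i\ge2$. Thus
\begin{equation}
\label{tail}
R\ge3,\qquad \Pr(R>i)\le k^{1-i/2}\quad(i=0,1,2,\ldots).
\end{equation}
A \emph{spike} is a point $(u,t)$ at which $u$ is active. Site $u$ is
\emph{ready} at time $t$ if its last spike $(u,s)$ with $s<t$ obeys
$s+R_{u,s}\le t$. It fires at $t$ exactly when it is ready and either
$(u,t)$ is stimulated or a neighbor fired at $t-1$.

Since $R\ge3$, a wave cannot reverse direction, and without stimuli the
tree comes to rest. Such returns to rest occur arbitrarily far in the past.
The stationary process is therefore unique and is determined by past marks.
All probabilities refer to it.

\subsection*{Response function}

The response $F(h)$ is the probability that the apical site is active. With
$\kappa=1+1/p_\gamma$,
\begin{equation}
\label{trivial}
\frac{p_h}{1+\kappa p_h}\le F\le Np_h .
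\end{equation}
The first bound holds because the site is ready with probability
$1-\kappa F$. The second holds because an apical spike at time $t$ requires
a stimulus at time $t-g$ in some generation $g$. The response runs from $0$
to $F_{max}=1/(1+\kappa)$, and the dynamic range is
\begin{equation}
\Delta=10\log_{10}\frac{h_{90}}{h_{10}},\qquad
h_x=\inf\Big\{h:F(h)\ge\frac{x}{100}F_{max}\Big\}.
\end{equation}
For increasing $F$ this is the definition of Ref.~\cite{Gollo12}.

\section{Response of a deep tree}
\label{results}

\subsection{Inverse logarithmic law}

After an apical spike, a backward wave descends one generation per step. If
it is an impenetrable screen, only the generations $g\lesssim a/2$ can
cause another apical spike $a$ steps later. They contain about $k^{a/2}$
sites, which suggests that the next spike comes after a time
\begin{equation}
T=2\log_k(1/p_h).
\end{equation}

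The screen is not impenetrable, however. Deeper branches keep sending
forward waves that annihilate parts of it, and they would remove it
altogether if they fired in synchrony. It also breaks wherever it meets a
site that has not recovered. We show that neither effect changes the
leading behavior.

\begin{theorem}
\label{law}
Consider the model of Section~\ref{model}, with
Eq.~(\ref{condition}), and fix $\delta>0$. As $G\to\infty$,
$F\le(1+o(1))/T$ uniformly in $\delta G\le T\le3G$. Uniformly in the
smaller range $\delta G\le T\le(2-\delta)G$,
\begin{equation}
F=\frac{1+o(1)}{T}=(1+o(1))\,\frac{\ln k}{2\ln(1/h)},
\end{equation}
and for each $\epsilon>0$ the fraction of apical interspike intervals that
differ from $T$ by more than $\epsilon T$ tends to zero.
\end{theorem}

\begin{theorem}
\label{range}
For the same model, $\Delta=o(G)$. For $k=2$ and $p_\gamma=1/2$, the EW
approximation gives
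\begin{equation}
\Delta_{EW}=(10\log_{10}2+o(1))\,G ,
\end{equation}
and, for large $G$, $F_{EW}\ge F_{max}/10$ throughout
$\delta G\le T\le(2-\delta)G$.
\end{theorem}

\subsection{Probability of premature spikes}

The \emph{predecessor} of a spike $(u,t)$ is the previous spike $(u,s)$ of
the same site, and its \emph{interval} is $I=t-s$. A spike is
\emph{forward} if it is stimulated or if a daughter fired one step earlier.
Its \emph{advance} is
\begin{equation}
\label{advance}
f=\max\{T-I,\;T-2n(u),\;0\}.
\end{equation}
A perfect screen would give a forward spike of advance $f$ a probability of
order $k^{-f/2}$ at most. The following statement proves this bound to
exponential accuracy, in a form suited to induction over levels. Let
$\mathcal F_n(j)$ be the $\sigma$-field generated by all marks at times
$t\le-jG$, all dead times at levels $\ge n$, and all stimuli at levels
$>n$.

\begin{proposition}
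Assume Eq.~(\ref{condition}) and $\delta G\le T\le3G$. There is an integer
$r=r(k,\delta)$ such that the following holds at each of the levels
$n=0,\lfloor G/r\rfloor,\lfloor2G/r\rfloor,\ldots,G$. For all positive
$m,w,B,\epsilon$ there is $j$ such that, for large $G$,
\begin{equation}
\label{main}
\Pr\big(E\cap\{\text{each }(u_i,t_i)\text{ is a forward spike with }
f\ge f_i\}\big)
\le\Pr(E)\,k^{\epsilon G-\sum_if_i/2}+k^{-BG}.
\end{equation}
Here $(u_i,t_i)$ are any $m$ distinct points with $n(u_i)=n$ and
$|t_i|\le wG$, the $f_i\ge0$ are arbitrary, and $E$ is any event in
$\mathcal F_n(j)$.
\end{proposition}

The proof occupies Appendices~\ref{typical}--\ref{counting}.

\begin{proof}[Proof of Theorem~\ref{law}]
Every apical spike is forward. By Eq.~(\ref{main}) at $n=G$, with $m=1$ and
$E$ the sure event, apical spikes with $I\le T-4\epsilon G$ have rate at
most $k^{-\epsilon G}+k^{-G}$. The others have rate at most
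$1/(T-4\epsilon G)$. Since $\epsilon$ is arbitrarily small, the upper bound
follows.

If $T\le(2-\delta)G$, Lemma~\ref{funnel} in Appendix~\ref{typical} shows
that the apical site fires in a given interval of length $T+o(G)$ with
probability $1-o(1)$. This gives the lower bound. Finally, the intervals
have mean $(1+o(1))T$, and for each $\epsilon$ only a vanishing fraction is
shorter than $T-4\epsilon G$. Hence they concentrate at $T$.
\end{proof}

\subsection{Comparison with the excitable-wave approximation}

\begin{proof}[Proof of Theorem~\ref{range}]
For each $\delta>0$ and large $G$ we have $F<F_{max}/10$ whenever
$T\ge\delta G$. This follows from Theorem~\ref{law} for $T\le3G$, and from
Eq.~(\ref{trivial}) for $T>3G$. Equation~(\ref{trivial}) also bounds
$h_{90}$ by a constant. Therefore $\Delta=o(G)$.

The EW approximation splits the activity of generation $g\ge1$ into a
stimulated component $1A$, a forward component $1B$ and a backward
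component $1C$. Put $x_g=P^g(1A)+P^g(1B)$, $x_{G+1}=0$,
$y_{g+1}=P^g(1A)+P^g(1C)$ and $q_g=P^g(0)$. For $k=2$ and $p_\gamma=1/2$,
the stationary equations of Ref.~\cite{Gollo12} become
\begin{gather}
x_g=q_g\lambda_g,\qquad y_{g+1}=q_g[p_h+(1-\lambda_g)y_g],\nonumber\\
\lambda_g=1-(1-p_h)(1-x_{g+1})^2,\qquad
q_g=[1+3\lambda_g+3(1-\lambda_g)y_g]^{-1},\\
F_{EW}=\frac{\Lambda}{1+3\Lambda},\qquad
\Lambda=1-(1-p_h)(1-x_1)^3.\nonumber
\end{gather}
The part $y_1$ of the apical activity that backpropagates obeys
$0\le y_1\le F_{EW}$. The argument below applies to every solution. Note
that $F_{max}=1/4$.

Since $x_1\le1/4$, we have $p_h\le\Lambda\le p_h+37/64$. The $90\%$ response
corresponds to $\Lambda=9/13>37/64$, so $h_{90}$ lies between two positive
constants. Also $x_g\le p_h+2x_{g+1}$, whence $F_{EW}\le Np_h$.

Now let $\delta G\le T\le(2-\delta)G$ and suppose that $F_{EW}<1/40$. From
$y_{g+1}\le p_h+y_g/(1+y_g)$ we get $y_g\le1/(39+g)+gp_h$. Whenever
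$x_{g+1}\ge x\ge0$,
\begin{equation}
x_g\ge\frac{2-x}{1+6x+3y_g}\;x .
\end{equation}
For large $G$ the prefactor exceeds $3/2$ if $x\le1/40$. It exceeds
$2^{1-\delta/4}$ if $x$ is below a small constant and $g$ is above a large
one. Starting from $x_G\ge p_h/2\ge2^{-(1-\delta/2)G-1}$, the forward
activity thus reaches $1/40$ within $(1-\delta/4)G+O(1)$ generations, and
stays above that value. But $x_1\ge1/40$ implies $F_{EW}>1/40$, a
contradiction. As $\delta$ is arbitrary, the approximation has
$h_{10}=2^{-G+o(G)}$.
\end{proof}

\section{Conclusions}
\label{conclusions}

With deterministic transmission and $k(1-p_\gamma)^2\le1$, a deep tree
under the weak stimuli of Theorem~\ref{law} acts as a clock. Its period is
proportional to $\ln(1/h)$ and, to leading order, depends neither on the
depth nor on the recovery probability. Screening, seen in simulations as a
moderate dip of the response, removes the whole linear growth of the
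dynamic range with depth.

The EW equations miss this because they treat the state of a site as
independent of the waves that reach it. Sparse backward waves then block
only a small fraction of the forward ones. On the tree, a forward wave
meets every backward wave that is descending its path.

Our results are asymptotic and do not conflict with the simulations of
Ref.~\cite{Gollo12}. For its parameters, $1/T$ falls to $F_{max}/10$ only
at $p_h=2^{-20}$, so one should not expect the loss of dynamic range to be
visible for $G\le20$.

Two questions remain open. We have not treated $G\to\infty$ at fixed $h$,
so we do not know whether $\Delta$ is bounded. Nor have we shown that
Eq.~(\ref{condition}) is necessary, although we expect it to be. A dead
time longer by two steps costs a factor $(1-p_\gamma)^2$ and exposes $k$
times more sites, so beyond this threshold holes in the screen should
dominate.

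\appendix

\section{Typical activity in a block}
\label{typical}

We prove the Proposition by induction over its list of levels. At level $0$
a forward spike needs its own stimulus and has $f=T$, so Eq.~(\ref{main})
holds for any $j>w$. From now on assume that it holds at level $n$ and at
the preceding levels of the list, and let $n+D$ be the next one. All
estimates are uniform in $\delta G\le T\le3G$.

A \emph{block} consists of a site of level $n+D$, its \emph{top}, and the
descendants of that site down to level $n$. The tree below level $n$ is
divided into blocks in the same way. Window $J$ means the times $|t|\le JG$.
A probability is \emph{negligible} if it is $o(k^{-BG})$ for every $B$.

\subsection*{Fronts}

Spikes at neighboring sites are \emph{linked} if their times differ by at
most one. A \emph{front} is a connected component of the spikes in a block.
Since $R\ge3$, a spike is linked to at most one spike of each neighbor. A
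front therefore occupies a subtree, with one spike per site.

A spike that is not forward comes one step after a spike of its mother. We
call a front \emph{backward} if it has no forward spike. Such a front
leaves the top at some time $\sigma$, and its spikes at distance $d$ from
the top occur at $\sigma+d$. Any other front is \emph{regular} if it covers
the block and all its intervals are at least $T/4$, and \emph{irregular}
otherwise. In particular, a spike below the top that is not linked to a
spike of its mother is the highest spike of an irregular front.

A \emph{source} is a stimulated spike, or a forward spike at the bottom
level of the block. From any other forward spike we can step down to a
spike of a daughter one time step earlier. That spike is again forward,
because the mother cannot fire twice within two steps. Hence every front
that is not backward contains a source.

Let $(u,t)$ and $(u',t')$ be linked, with predecessors at times $s$ and
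$s'$. If $s'\le s-2$, then $s'<s+1<t'$, so $u'$ fails to respond to
$(u,s)$. Thus $(u,s)$ is linked to no spike of $u'$, and
\begin{equation}
\label{miss}
R_{u',s'}>1+s-s' .
\end{equation}

Call a sequence of points $(u_i,s_i)$ along a self-avoiding path of a block
a \emph{chain} if, of any two consecutive points, the earlier has a dead
time exceeding their time difference. This is a condition on the marks
alone. The \emph{weight} of the chain is $W=\sum_i|s_{i+1}-s_i|$. By
Eq.~(\ref{miss}) and $R\ge3$, the predecessors along any path of links form
a chain.

Each dead time accounts for at most two terms of $W$. By Eq.~(\ref{tail}),
a given sequence is therefore a chain with probability at most
$k^{2D+1-W/4}$. Summing over paths and time differences, the expected
number of chains in a block with a given starting time and weight at least
$W$ is at most
\begin{equation}
\label{chains}
C^Dk^{-W/8},\qquad C=C(k).
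\end{equation}
We fix $r$ so large that $D\le T/100$ and $C^D\le k^{T/128}$. A dead time is
\emph{long} if it exceeds $T/8$, and $R_{u,s}$ is said to occupy the times
$[s,s+R_{u,s}]$.

\begin{lemma}
\label{few}
For every $B$ there is $K$ with the following property. For each fixed $J$
and large $G$, with probability at least $1-k^{-BG}$, the objects that meet
window $J$ in any one block at or below level $n+D$ satisfy:
(a) all chain weights and dead times are at most $KG$;
(b) at most $K$ dead times are long;
(c) at most $K$ fronts are irregular.
\end{lemma}

It is essential that $K$ does not depend on $J$.

\begin{proof}
We work in window $J+1$. Part (a) follows from Eqs.~(\ref{tail})
and~(\ref{chains}). In one block, the expected numbers of long dead times,
of stimuli, and of chains of weight at least $T/8$ are each at most
$k^{-T/200}$. The probability of finding $K$ of one kind that use disjoint
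marks is thus at most $k^{-KT/200}$.

Forward spikes at the bottom level with $I<T/2$ have $f>T/2$. By
Eq.~(\ref{main}), any $K$ specified ones occur with probability at most
$2k^{G-KT/4}$, and each has $O(JGk^D)$ possible positions. For large $K$, a
union bound over blocks leaves fewer than $K$ objects of each of these four
kinds in every block, chains being counted in disjoint families. This
proves (b).

Now consider an irregular front and one of its sources. Apart from the
cases just counted, the source has $I\ge T/2$. If some spike of the front
has $I<T/4$, the predecessors along the path joining the two form a chain
of weight at least $T/4-2D\ge T/8$. Distinct fronts give disjoint chains.

Otherwise the front has a spike $(u,t)$, with $I\ge T/4$, that is linked to
no spike of some neighbor $u'$ in the block. Then $u'$ is not ready at
$t+1$, and its last spike was at a time $s'\le t-2$. If $s'\le t-T/8$, its
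dead time is long. If not, $u$ failed to respond to that spike, so the
predecessor of $(u,t)$ has a long dead time. In both cases a long dead time
at $u$ or $u'$ comes within $T/8$ of $t$. By (a) and (b), this can happen
for only boundedly many spikes with $I\ge T/4$. Increasing $K$ gives (c).
\end{proof}

Regular fronts pass the top at least $T/4$ steps apart. So only $O(1)$
fronts that are not backward meet any stretch of $O(G)$ steps in the
window.

\subsection*{Thinning of backward fronts}

The upper part of the tree is not yet under control, and it may send dense
trains of spikes into a block. The next lemma handles them. A front
\emph{ends} on a downward path if it covers some site of the path but not
the next one.

\begin{lemma}
\label{thin}
Fix $J$. Except with negligible probability, on every downward path from
the top of a block only $o(G)$ backward fronts that meet window $J$ end at
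distance at least $\sqrt G$ from the top.
\end{lemma}

\begin{proof}
If $p_\gamma=1$, every spike is linked to a spike of each neighbor, and no
front ends. Otherwise put $M=\lfloor\sqrt{\ln G}\rfloor$ and let
$u_0,u_1,\ldots$ be the path. Suppose that two backward fronts leave the
top at times $\sigma<\sigma'\le\sigma+M$ and both travel a distance
$\sqrt G$ along it. Then $R_{u_i,\sigma+i}\le M$ for all $i\le\sqrt G$.

These events are independent for different $\sigma$. Each has probability
at most $\exp[-\sqrt G(1-p_\gamma)^M]\le\exp(-G^{1/3})$. The probability
that $G^{3/4}$ of them occur is negligible, even after a union bound over
paths. So at most $G^{3/4}+O(JG/M)$ backward fronts travel that far.
\end{proof}

\subsection*{Saturation}

The \emph{funnel} $\mathcal C(u,t)$ is the set of descendants $z$ of $u$,
including $u$, such that every site $u'$ on the path from $u$ to $z$ is
ready at time $t-d(u,u')$. Here $d$ is the distance in the tree. A stimulus
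at $(z,t-d(u,z))$ with $z\in\mathcal C(u,t)$ makes $u$ fire at $t$.

Call a site \emph{slow} if one of its dead times that meet $|t|\le G^2$
exceeds $\sqrt G$. Call $u$ \emph{open} if at least a fraction $1/(2k+2)$
of the paths from $u$ down to the leaves contain no slow site. Put
$L=\lceil G^{2/3}\rceil$.

\begin{lemma}
\label{funnel}
Any given site is open with probability $1-o(1)$. Fix $J$. Except with
negligible probability, the conclusions of Lemma~\ref{few} for window $J+4$
imply the following, for $n(u)\le n+D$ and $|t|\le JG$.
\begin{itemize}
\item[(a)] Every downward path of $L$ sites contains an open site.
\item[(b)] $|\mathcal C(u,t)|<k^{T/2+L}$ unless $u$ fires at $t$.
\item[(c)] If $u$ is open and has no spike in $[t-a,t-1]$, where
$2L\le a\le2n(u)$, then $|\mathcal C(u,t)|\ge k^{a/2-L}$.
\end{itemize}
In particular, an open site with $n(u)\ge T/2+2L$ fires in $[t-T-4L,t]$.
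\end{lemma}

\begin{proof}
For each site of the path other than a leaf, choose a daughter off the
path. The site is open if it is not slow and at least half of the paths
down from that daughter avoid slow sites. These conditions are independent.
By Eq.~(\ref{tail}) and Markov's inequality, each fails with probability at
most $e^{-c\sqrt G}$ for some $c>0$. This proves the first assertion and,
since $L\sqrt G\ge G^{7/6}$, part (a).

Influence travels at most one edge per step, so $\mathcal C(u,t)$ is
independent of the stimuli at the points $(z,t-d(u,z))$. Thus (b) fails at
a given $(u,t)$ with probability at most $\exp(-k^L)$.

For (c), follow a downward path $u=u_0,u_1,\ldots$ without slow sites. Let
$s_i$ be the last spike time of $u_i$ before $t-i$, and put $a_i=t-i-s_i$,
so that $a_0\ge a$. There are three cases.
\begin{itemize}
\item If $s_{i+1}<t-3G$, then $a_{i+1}\ge a$.
\item If $(u_{i+1},s_{i+1})$ is linked to a spike of $u_i$, then
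$s_{i+1}\le s_i+1$ and $a_{i+1}\ge a_i-2$.
\item Otherwise $u_i$ was not ready at $s_{i+1}+1$, so
$a_{i+1}\ge a_i-\sqrt G$. Here $(u_{i+1},s_{i+1})$ is the highest spike of
an irregular front, so this case occurs at most $rK$ times.
\end{itemize}
Hence $a_i\ge a-2i-rK\sqrt G$, and $u_i$ is ready at $t-i$ for all
$i\le(a-L)/2$. Counting the paths without slow sites gives (c). The last
assertion follows from (b) and (c) with $a=T+4L$.
\end{proof}

We call a configuration \emph{typical} for a window if the conclusions of
Lemmas~\ref{few}--\ref{funnel} hold in that window.

\section{Tracing spikes back to their causes}
\label{tracing}

This Appendix is deterministic and concerns typical configurations.

\subsection*{Strands}

Consider a link from a spike $(u,t)$ to a spike $(u',t')$ of a daughter,
with predecessors at times $s,s'$ and intervals $I,I'$. Define
\begin{equation}
\psi=1+t-t'\in\{0,1,2\},\qquad \psi^-=\max\{0,1+s-s'\}.
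\end{equation}
A link crossed forward has $\psi=2$, and one crossed backward has $\psi=0$.
Then
\begin{equation}
\label{step}
I-I'\ge\psi-\psi^-.
\end{equation}

A \emph{strand} $P$ is a downward path of linked spikes that ends at a
source. Let $\psi(P)$ and $\psi^-(P)$ be the sums over its links. Its
predecessors split into maximal linked runs, and between two runs one of
two things happens.
\begin{itemize}
\item If $s'\le s-2$, we speak of a \emph{slip} of size $\psi^-$ at
$(u',s')$. By Eq.~(\ref{miss}), $R_{u',s'}>\psi^-$, and the front of
$(u,s)$ ends there.
\item If $s'\ge s+2$, then $\psi^-=0$ and $(u',s')$ is the highest spike of
an irregular front.
\end{itemize}
Discard the runs that have no forward spike, and cut each of the others at
its lowest forward spike. This removes only links with $\psi=0$. The
resulting paths $Q$ are the \emph{pieces} produced by $P$. If $Y(P)$ is the
total size of its slips, then
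\begin{equation}
\label{pieces}
\psi^-(P)=Y(P)+\sum_Q\psi(Q).
\end{equation}
We make one exception. If all intervals on $P$ exceed $2T$, then $P$ is
\emph{barren}: it has no pieces or slips, and we set $\psi^-(P)=0$.

Let the subscripts ``top'' and ``src'' refer to the first and last spikes
of a strand. Its \emph{surplus} is
\begin{equation}
X(P)=f_{\rm src}-\psi(P)+\psi^-(P).
\end{equation}

\begin{lemma}
\label{surplus}
Every strand inside the window satisfies
$X(P)\ge T-2n_{\rm top}+\psi^-(P)$ and $X(P)\ge f_{\rm top}-7L$.
\end{lemma}

\begin{proof}
The first bound follows from $f_{\rm src}\ge T-2n_{\rm src}$ and
$\psi(P)\le2(n_{\rm top}-n_{\rm src})$. If $P$ is not barren, summing
Eq.~(\ref{step}) and using $f_{\rm src}\ge T-I_{\rm src}$ gives
$X(P)\ge T-I_{\rm top}$. If it is barren, $T-I_{\rm top}<0$.

By Eq.~(\ref{advance}), it remains to show that $X(P)\ge-7L$. This is
immediate if $P$ has fewer than $L$ spikes, and follows from the first
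bound if $n_{\rm top}\le T/2+3L$. Otherwise Lemma~\ref{funnel} provides a
spike with $I\le T+5L$ among the first $L$. So $P$ is not barren, and
summing Eq.~(\ref{step}) from that spike down gives
$X(P)\ge T-I-2L\ge-7L$.
\end{proof}

\subsection*{Certificates}

Two fronts that share a site share a connected set of sites. The same front
is the later one on all of them, because their time difference is at least
$3$ in absolute value and changes by at most $2$ along an edge. The
relation ``later than'' has no cycles. Indeed, in the intersection graph of
subtrees of a tree every cycle of length at least four has a
chord~\cite{Gavril}. A shortest cycle would thus have length three, and
three pairwise intersecting subtrees have a common site. The relation
therefore generates a partial order.

Let $m$ forward spikes at level $n+D$ be given, and call them
\emph{targets}. In each block that contains targets, repeat the following
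step.
\begin{enumerate}
\item Among the untreated fronts that contain a target or a piece produced
so far, take a latest one in the partial order. If it has a target outside
its pieces, add the target as a piece with one spike.
\item From the lowest spike of each piece, step down along links with
$\psi=2$ until a source is reached or another piece is entered. Call these
links \emph{new}.
\item Join the pieces and new links into maximal paths, and form the pieces
that these strands produce.
\end{enumerate}
Pieces are disjoint, because distinct spikes have distinct predecessors. A
spike has at most one link upward, so a piece can be entered only once, at
its highest spike. The strands are thus disjoint sets of spikes, and each
target is the top of one of them. New pieces lie on earlier fronts, none of
which has been treated yet.

A \emph{certificate} is a finite set of these strands that contains the
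targets and, with each strand, the strands that produced its pieces. A
piece produced by the certificate but not contained in it is
\emph{unexplained}. Let $\nu$ be the number of new links in the certificate
and $Y$ the total size of its slips. Summing Eq.~(\ref{pieces}) gives
\begin{equation}
\label{balance}
2\nu-\sum_Pf_{\rm src}-Y=\sum_{Q\ \rm unexplained}\psi(Q)-\sum_PX(P).
\end{equation}
The sites and edges used by the certificate form a forest $U$, rooted at
the sites of the targets. Every edge is first used by a new link, so $U$
has at most $\nu$ edges.

Successive waves may reuse the same path indefinitely, so unexplained
pieces cannot always be avoided. We compensate for them by showing that
such paths were singled out in the remote past. An \emph{anchor} of integer
value $\phi$, $|\phi|\le2G$, at time $t$ is a downward path from $b$ to $z$,
of length $d$, with the following property: the funnel $\mathcal C(b,t)$ is
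nonempty, and at least a fraction $k^{\phi/2-d}$ of it lies in the subtree
of $z$. For given $b,t,d,\phi$, at most $k^{d-\phi/2}$ sites $z$ qualify.

\begin{lemma}
\label{anchor}
Given $m,w,K,\epsilon$ and a function $j:\mathbb N\to\mathbb N$, there is
$J_0$ such that the following holds for large $G$, in every configuration
typical for window $J_0$ with constant $K$. Any $m$ targets in window $w$
have, for some $J\le J_0$, a certificate of at most $J$ strands whose
spikes and slips lie in window $J$. Moreover, $U$ contains at most $J$
disjoint anchors, at times in $[-J_0G,-j(J)G]$, such that
\begin{equation}
\label{goal}
2\nu-\sum_Pf_{\rm src}-Y-\sum_{\rm anchors}\phi
\le\epsilon G-\sum_{\rm targets}f .
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are counterexamples with $J_0\to\infty$ and $G\to\infty$.
We find, along a subsequence, a certificate of bounded size for which
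Eq.~(\ref{goal}) can be met with anchors as far in the past as we wish.
This is a contradiction. It suffices to do so in each block separately,
with $\epsilon/m$ in place of $\epsilon$.

\emph{Passing to a limit.} A strand that is not barren has a spike whose
predecessor is at most $2T$ earlier. By Lemma~\ref{few}(a), all its
predecessors lie within $KG$ of that one. Its pieces therefore lie on
boundedly many fronts. If two of them lie on the same front, that front
covers the sites between them. The run of the upper piece is then followed
by a gap with $s'\ge s+2$, that is, by the highest spike of an irregular
front. Hence a strand produces boundedly many pieces.

It follows that the first $l$ steps of the construction involve $O(1)$
strands and times $O(G)$, for each fixed $l$. Choose a diagonal subsequence
along which, for each $l$, the pattern of strands and pieces in these steps
becomes constant. We also require that $T$ and all their times, levels,
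$\psi$ values and surpluses converge after division by $G$. Finally, let
the rescaled times of the at most $2K$ irregular fronts and long dead times
converge in $[-\infty,\infty]$. Below, these quantities are measured in
units of $G$ and stand for their limits. Any finite set of strict
inequalities between them holds for large $G$.

By Lemma~\ref{surplus}, limiting surpluses are nonnegative, and the strand
of a target has surplus at least its advance. If the construction stops
after finitely many steps, take all its strands. Then Eq.~(\ref{balance})
gives Eq.~(\ref{goal}) without anchors.

\emph{The late steps.} Suppose that it does not stop. The treated fronts
are distinct and not backward, so their times leave every bounded interval.
From some step on, no irregular front or long dead time comes within a time
$K+10$ of them. These fronts are then regular and cover the block. They are
consequently treated in decreasing order of time, their times tend to
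$-\infty$, and the targets are eventually exhausted.

A predecessor cannot skip a front that covers the block. So all pieces
awaiting treatment lie on the next front, and each strand produces at most
one piece. The number of strands per front thus cannot increase, and it
settles at some $q\ge1$. From then on there are $q$ separate lineages. In
each, the strand $P_l$ of step $l$ produces one piece $Q_{l+1}$, which is
the initial part of $P_{l+1}$.

If the surpluses have an infinite sum, stop at a late step by which the
strands without targets have total surplus above $2q$. There are $q$
unexplained pieces, each with $\psi\le2$, and Eq.~(\ref{goal}) follows
without anchors.

\emph{Cutting a lineage.} In the remaining case $X(P_l)\to0$ in each
lineage. Fix one, and let $b_l$ and $z_l$ be the highest and lowest sites
of $Q_l$. The strand $P_l$ starts at $b_l$ and passes through $z_l$,
$b_{l+1}$ and $z_{l+1}$. In particular $n(b_l)$ decreases to a limit
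$\bar n$. Put $\zeta=\limsup n(z_l)$, and choose an infinite set
$\mathcal L$ of steps along which $n(z_l)\to\zeta$ and $\psi(Q_l)$
converges. Given a small $\eta>0$, fix $l\in\mathcal L$ so large that
\begin{align*}
&X(P_i)<\eta,\quad n(b_i)<\bar n+\eta,\quad n(z_i)<\zeta+\eta
&&(i\ge l),\\
&n(z_i)>\zeta-\eta,\quad \psi(Q_i)>\psi(Q_l)-\eta
&&(i\ge l,\ i\in\mathcal L).
\end{align*}
End the lineage at $P_{l-1}$, leaving $Q_l$ unexplained. Doing so in every
lineage fixes the certificate. If $\bar n\le\zeta+4\eta$, then
$\psi(Q_l)<12\eta$ and we use no anchor for this lineage.

\emph{Finding the anchor.} If $\bar n>\zeta+4\eta$, Lemma~\ref{funnel}(a)
gives an open site $z$ of $Q_l$ with $\zeta+2\eta\le n(z)\le\zeta+3\eta$.
Take any later $l'\in\mathcal L$, and let $(b,t)$ be the top of
$P=P_{l'-1}$. Consecutive sites $z_i$ lie on a common downward path, and
all those with $l\le i\le l'$ are below the level of $z$. They therefore
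all descend from $z$. So $z$ lies on $Q_{l'}$, and the path from $b$ to $z$
is used by $Q_l$ and by every $P_i$ with $l\le i<l'$. Let $d$ be its
length.

Between $b$ and $z$, the sum of $\psi^-$ along $P$ is at least
$\psi(Q_{l'})-8\eta>\psi(Q_l)-9\eta$. No irregular front is near, so the
case $s'\ge s+2$ does not occur on $P$. The predecessor at $z$ thus comes
at most $d-\psi(Q_l)+9\eta$ after the predecessor at $b$. The latter is
earlier than $t-T+\eta$, because $f_{\rm top}<\eta$ by Lemma~\ref{surplus}.
The spike of $P$ at $z$ is no earlier than $t-d$.

Returning to ordinary units, $z$ is therefore silent during the
\[
a=T-2d+\psi(Q_l)-11\eta G
\]
steps before time $t-1-d$. The first bound of Lemma~\ref{surplus} gives
$2n(z)=2n(b)-2d\ge a$, and $a\ge2L$ for small $\eta$. By
Lemma~\ref{funnel}(c),
\[
|\mathcal C(z,t-1-d)|\ge k^{a/2-L}.
\]
The spikes of $P$ have intervals at least $T/4$, and no nearby dead time is
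long. Since $T/4-2D-1>T/8$, the site at distance $i$ from $b$ on the path
to $z$ is ready at time $t-1-i$. Hence
$\mathcal C(z,t-1-d)\subset\mathcal C(b,t-1)$. As $b$ does not fire at
$t-1$, the latter set has fewer than $k^{T/2+L}$ sites. The path from $b$
to $z$ is thus an anchor at time $t-1$, with value
$\phi=\lfloor\psi(Q_l)-12\eta G\rfloor$.

We may take $l'$ as large as we wish. If every $l'$ exceeds every $l$, the
anchors of different lineages are used by different strands of one front,
so they are disjoint. Each lineage leaves at most $12\eta G+1$ of
$\psi(Q_l)$ uncompensated. For small $\eta$, Eq.~(\ref{balance}) now gives
Eq.~(\ref{goal}).
\end{proof}

\section{Summation over certificates}
\label{counting}

We complete the induction by proving Eq.~(\ref{main}) at level $n+D$. Let
$m,w,B,\epsilon$ be given. Choose $K$ so that, for each fixed window, the
configuration is typical with probability at least $1-k^{-(B+1)G}$. For
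each $J$, choose $j(J)>J$ so that Eq.~(\ref{main}) holds at level $n$ for
up to $J$ points in window $J$, with $B+2J+1$ in place of $B$. Take $J_0$
from Lemma~\ref{anchor}, put $j_*=\max_{J\le J_0}j(J)$, and let
$E\in\mathcal F_{n+D}(j_*)$.

The \emph{record} of a certificate with its anchors consists of:
\begin{itemize}
\item $J$, $\nu$, and the isomorphism type of the rooted forest $U$, with
the positions in it of the strands, slips and anchors;
\item the times and advances of the sources, the times and sizes of the
slips, and the times and values of the anchors.
\end{itemize}
It omits the placement of $U$ in the Cayley tree.

There are $e^{o(G)}$ records. Indeed, $U$ has at most $J$ leaves, so the
data other than the slips have polynomially many possibilities. Distinct
slips of a strand are ends of distinct fronts, so a strand has $o(G)$ slips
by Lemmas~\ref{few} and~\ref{thin}. By Lemma~\ref{few}(a), their sizes and
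the absolute differences of their successive times sum to $O(G)$, as do the
differences of their positions. There are only $e^{o(G)}$ sequences of
$o(G)$ integers with absolute sum $O(G)$.

Fix a record and a placement, and let $\mathcal A$ be the event that its
anchor conditions hold. This event depends only on marks before $-j(J)G$.
The certificate imposes three further kinds of condition.
\begin{itemize}
\item The slips constrain distinct dead times at levels $n,\ldots,n+D-1$.
By Eq.~(\ref{tail}), these constraints have probability at most
$k^{o(G)-Y/2}$. This is where the full strength of Eq.~(\ref{condition}) is
used.
\item The sources above level $n$ require distinct stimuli at levels at
most $n+D$, each of probability $p_h\le k^{-f_{\rm src}/2}$.
\item The remaining sources are distinct forward spikes at level $n$, with
specified advances.
\end{itemize}
The first two kinds involve marks in window $J$, and are independent of
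each other and of $E\cap\mathcal A$. Their intersection with
$E\cap\mathcal A$ belongs to $\mathcal F_n(j(J))$. Applying
Eq.~(\ref{main}) to the third kind bounds the probability of the whole
event by
\begin{equation}
\label{one}
\Pr(E\cap\mathcal A)\,
k^{\epsilon G+o(G)-(Y+\sum_Pf_{\rm src})/2}+k^{-(B+2J+1)G}.
\end{equation}

In any configuration, at most $2^Jk^{\nu-\sum\phi/2}$ placements of the
record satisfy $\mathcal A$. To see this, place $U$ from the roots down. An
edge outside the anchors has at most $k$ choices, and a whole anchor of
length $d$ has at most $k^{d-\phi/2}$. The factor $2^J$ allows for the
extra daughter of the apical site.

Only records that obey Eq.~(\ref{goal}), with the advances of the targets
replaced by their lower bounds $f_i$, need be considered. For such a
record, the first term of Eq.~(\ref{one}) sums over placements to at most
\[
\Pr(E)\,k^{3\epsilon G/2+o(G)-\sum_if_i/2}.
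\]
For each $J$ there are at most $k^{2JG}$ placed records, so the second
terms contribute at most $J_0k^{-(B+1)G}$ in all. Summing over records and
adding the probability of an atypical configuration, we obtain the bound
\[
\Pr(E)\,k^{2\epsilon G-\sum_if_i/2}+k^{-BG}
\]
for large $G$. Since $\epsilon$ was arbitrary, the Proposition is proved.
\qed

\end{document}
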